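# Uniformly valid and asymptotically exact spanning tests under Prospect Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the hypothesis that enlarging a portfolio set brings no benefit to investors with S-shaped preferences. The subsampling test of Arvanitis, Scaillet and Topaloglou comes with a pointwise theory. We show that its asymptotic size can equal one under the hypotheses of that theory, and that it misses some failures of spanning altogether. From the same subsamples we build a critical value that controls size uniformly under moment and mixing conditions alone. The resulting tests are uniformly consistent at the root-$T$ rate, and one of them detects every failure of spanning. They are asymptotically exact at nondegenerate null laws that satisfy a no-tie condition. A slope statistic extends exactness to boundary points where the original statistic collapses to zero.

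## 1 Introduction

Prospect theory (Kahneman and Tversky (1979)) describes investors who avoid risk over gains and seek it over losses. Prospect stochastic dominance (Levy and Levy (2002)) ranks two portfolios when all such investors agree on the ranking. A benchmark set $\mathbb K$ spans a larger set $\mathbb L$ if every portfolio of $\mathbb L$ is dominated by one of $\mathbb K$. This is a nonparametric counterpart of the mean-variance spanning of Huberman and Kandel (1987). Tests for other dominance relations appear in Arvanitis et al. (2019) and Arvanitis, Scaillet and Topaloglou (2020b).

Arvanitis, Scaillet and Topaloglou (2020a), henceforth AST, propose a subsampling test of prospect spanning. Their Theorem 9 asserts exactness at each fixed null law that satisfies a contact condition, and consistency at each fixed alternative. All our references to AST are to the April 2020 version.

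The first contribution of this paper is a critical value that is valid uniformly over the whole null hypothesis. Its validity requires no density, no restriction on the support, no contact condition, and no uniqueness or curvature of optimal portfolios. A change of procedure is necessary, because the asymptotic size of the AST test can be one. Their contact condition also needs correction, since it does not imply exactness even at a fixed law.

The second contribution concerns exactness and power. We prove exactness for the AST statistic under a corrected condition, and we treat two further statistics. One characterizes spanning, whereas the AST statistic measures only a necessary condition. The other remains nondegenerate when a new asset is just about to enter an optimal portfolio. Under quadratic growth it detects utility losses of any order larger than $1/T$.

Andrews and Guggenberger (2010) document size distortions of subsampling in other models, and Linton, Song and Whang (2010) give uniform results for pairwise dominance. Fang and Santos (2019) and Hong and Li (2018) obtain local or uniform size control from convexity, which spanning functionals lack. The closest results concern min-max statistics. Bugni, Canay and Shi (2017) and Loh (2026) prove uniform validity under a uniform lower bound on the growth of the criterion away from its minimizers. Loh also shows that, without such a bound, pointwise exactness and uniform validity can be incompatible. We impose no such bound and retain exactness at regular laws.

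Our construction combines maximization over plausible nuisance values, as in Berger and Boos (1994), with the generalized derivative of Clarke (1983). The small additive term in the critical value follows Andrews and Shi (2013). The slope statistic is related to the variational principle of Ekeland (1974) and to the first-order efficiency test of Post (2003). Its limit has the same geometry as the limits in Loh (2026).

Section 2 presents the functionals, the counterexamples and the main theorem. Section 3 discusses computation and Section 4 concludes. Appendix A contains auxiliary lemmata, and Appendix B the proofs of the main results.

## 2 Prospect Dominance and Spanning

### 2.1 Representations of Spanning

Let $\mathbb S$ be the unit simplex of $\mathbb R^n$, with vertices $e_1,\dots,e_n$, and let $\mathbb K\subseteq\mathbb L\subseteq\mathbb S$ be closed and nonempty. We write $|\cdot|$ for the Euclidean norm. For $z\in[-\infty,\infty]$, the ramp utility $v_z$ and its derivative are

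$$v_z(u)=\begin{cases}\min(u^+,z),&z\ge0,\\-\min(u^-,|z|),&z<0,\end{cases}\qquad \dot v_z(u)=\begin{cases}1\{0<u\le z\},&z\ge0,\\1\{z\le u<0\},&z<0.\end{cases}$$

Mixtures $v=\int v_z\,dw(z)$ over probability measures $w$ are S-shaped, and we put $\dot v=\int\dot v_z\,dw(z)$. They form a compact set under weak convergence of $w$. Fix a closed nonempty set $V$ of mixtures, for example all ramps, all mixtures, or a finite grid.

For a finite signed measure $\mu$ with a first moment, define

$$U_\mu(v,\lambda)=\int v(\lambda'y)\,d\mu(y),\qquad\nabla U_\mu(v,\lambda)=\int y\,\dot v(\lambda'y)\,d\mu(y).$$

By Fubini's theorem, even when $\mu$ has atoms,

$$U_\mu(v,\lambda)-U_\mu(v,\kappa)=\int_0^1(\lambda-\kappa)'\nabla U_\mu(v,\kappa+s(\lambda-\kappa))\,ds.\tag{1}$$

Let $F$ be the law of the return vector.

**Definition 1** (AST). Portfolio $\kappa$ *dominates* $\lambda$ if $U_F(v_z,\kappa)\ge U_F(v_z,\lambda)$ for all $z$. The set $\mathbb K$ *spans* $\mathbb L$ if each $\lambda\in\mathbb L$ is dominated by some $\kappa\in\mathbb K$.

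For a continuous function $x$ on $V\times\mathbb S$, let $\|x\|$ be the supremum over $v$ of the Lipschitz constant of $x(v,\cdot)$. We identify functions that differ by a function of $v$ alone. For $\|x\|<\infty$, define

$$\begin{aligned}
\rho(x)&=\max_{v\in V}\Big[\max_{\lambda\in\mathbb L}x(v,\lambda)-\max_{\kappa\in\mathbb K}x(v,\kappa)\Big],\\
\sigma(x)&=\max_{\lambda\in\mathbb L}\min_{\kappa\in\mathbb K}\max_{v\in V}\,[x(v,\lambda)-x(v,\kappa)],\\
\tau(x)&=\sup_{v\in V}\min_{\kappa\in\mathbb K}\sup_{\lambda\in\mathbb L\setminus\{\kappa\}}\frac{[x(v,\lambda)-x(v,\kappa)]^+}{|\lambda-\kappa|},
\end{aligned}$$

with $\sup\emptyset=0$. When $V$ is the set of ramps, $\rho(U_F)$ is the functional of AST. The slope $\tau(U_F)$ is the smallest switching cost per unit of distance at which every investor has a benchmark portfolio that she would not leave.

**Lemma 2.** *Each $\Phi\in\{\rho,\sigma,\tau\}$ is nonnegative and positively homogeneous, and $|\Phi(x)-\Phi(\tilde x)|\le\sqrt2\|x-\tilde x\|$. Moreover:*

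1. *$\rho\le\sigma$, and $\rho(x)=0$ iff $\tau(x)=0$.*
2. *If $V$ contains all ramps, then $\mathbb K$ spans $\mathbb L$ iff $\sigma(U_F)=0$.*
3. *Let $c,\Delta>0$. If some $v\in V$ and $\lambda\in\mathbb L$ satisfy $x(v,\lambda)-x(v,\kappa)\ge\max(\Delta,c|\lambda-\kappa|^2)$ for all $\kappa\in\mathbb K$, then $\tau(x)\ge\sqrt{c\Delta}$.*

We test $\mathbf H_0:\Phi(U_F)=0$ against $\mathbf H_a:\Phi(U_F)>0$. Spanning implies $\mathbf H_0$ for all three functionals. With $F_T$ the empirical law of the returns $Y_1,\dots,Y_T$, the statistic is $\Phi_T=\sqrt T\,\Phi(U_{F_T})$.

### 2.2 Size and Power of the Subsampling Test

The AST test takes $V$ to be the ramps. It rejects when $\rho_T$ exceeds the empirical $1-\alpha$ quantile of the same statistic over all blocks of $b$ consecutive observations.

Their exactness statement requires a portfolio $\lambda\in\mathbb L\setminus\mathbb K$ whose lowest possible return is nonpositive. It also requires a threshold $z>0$ at which $\lambda$ ties with exactly one of the benchmarks that dominate it. Benchmarks that tie with $\lambda$ without dominating it are left unrestricted, and they matter.

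**Proposition 3.** *Let $0<\alpha<1/2$, $b\to\infty$ and $b/T\to0$.*

1. *There are finite sets $\mathbb K\subset\mathbb L$ and a family of i.i.d. laws on $[0,6]^5$, each satisfying spanning and all hypotheses of Theorem 9.1 of AST, over which the supremum of the rejection probability of the AST test tends to one. At one fixed member of the family, the rejection probability has a limit strictly below $\alpha$.*
2. *There are finite sets $\mathbb K\subset\mathbb L$ and an i.i.d. law satisfying Assumption 5 of AST for which spanning fails and the AST test never rejects.*

Point 2 does not contradict their consistency statement, which assumes $\rho(U_F)>0$. It shows that $\rho(U_F)=0$ does not imply spanning, contrary to their Lemma 3.

### 2.3 A Uniformly Valid, Asymptotically Exact and Consistent Test

**Assumption 4.** Fix $r>2$, $a>r/(r-2)$ and $C_0<\infty$. The law $P$ of $(Y_t)_{t\in\mathbb Z}$ belongs to the class $\mathcal P$ of strictly stationary laws with $\mathbb E|Y_0|^r\le C_0$ and strong mixing coefficients $a_k\le C_0k^{-a}$.

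With $r=2+\delta$, the rate condition reads $a>1+2/\delta$. This is the moment and mixing part of Assumption 5 of AST, with its two exponents matched as in the central limit theorem for the sample mean. It does not depend on the number of assets.

The next assumption is used only for limit laws and exactness. Let $\mathbb L_v$ be the set of maximizers of $U_F(v,\cdot)$ over $\mathbb L$. Call $v$ *slack* if every function close enough to $U_F(v,\cdot)$ in Lipschitz seminorm attains its maximum over $\mathbb L$ at a point of $\mathbb K$. Otherwise call it *binding*. Call $v$ *flat* if $v(\lambda'Y_0)=v(\kappa'Y_0)$ a.s. for all $\lambda,\kappa\in\mathbb S$, as holds for $v_0=0$.

**Assumption 5.** $\mathbf H_0$ holds, $F$ is absolutely continuous, and the condition that corresponds to $\Phi$ holds.

- **($\rho$)** For each binding $v$, the maximizers $\kappa$ of $U_F(v,\cdot)$ over $\mathbb K$ all yield a.s. the same $v(\kappa'Y_0)$. Denote one of them by $\kappa_v$.
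- **($\sigma$)** $\mathbb K$ is finite. For each $\lambda$ in the closure of $\mathbb L\setminus\mathbb K$, exactly one $\kappa_\lambda\in\mathbb K$ satisfies $U_F(\cdot,\kappa_\lambda)\ge U_F(\cdot,\lambda)$ on $V$.
- **($\tau$)** $\mathbb L=\mathbb S$, $\mathbb K$ is the face generated by a set of benchmark assets, and $F$ has a continuous density that is $O(|y|^{-n-2})$. For each binding, non-flat $v$, the maximizer $\kappa_v$ over $\mathbb K$ is unique. Let $S_v$ be its support. The marginal gain $\theta_j=(e_j-\kappa_v)'\nabla U_F(v,\kappa_v)$ is negative for every benchmark asset $j\notin S_v$. The Hessian $Q_v$ of $U_F(v,\cdot)$ at $\kappa_v$ is negative definite on $E_v=\{d:\mathbf 1'd=0,\ d_j=0\text{ for }j\notin S_v\}$.

The Hessian exists by the density condition (see Appendix B). When $\mathbb K$ is a single asset, all the requirements on optimal portfolios hold automatically. In case ($\tau$), define the cone

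$$\Gamma_v=\{d:\mathbf 1'd=0,\ d_j\ge0\text{ and }d_j\theta_j=0\text{ for }j\notin S_v\}.$$

Each case has a family $\mathcal D$ of linear functionals of $g$.

- **($\rho$)** The differences $g(v,\lambda)-g(v,\kappa_v)$, for $v$ binding and $\lambda\in\mathbb L_v$.
- **($\sigma$)** The differences $g(v,\lambda)-g(v,\kappa_\lambda)$, for $\lambda$ in the closure of $\mathbb L\setminus\mathbb K$ and $v$ with $U_F(v,\lambda)=U_F(v,\kappa_\lambda)$.
- **($\tau$)** For $v$ binding and non-flat, the quotients $[g(v,\lambda)-g(v,\kappa_v)]/|\lambda-\kappa_v|$ with $\lambda\in\mathbb L_v\setminus\{\kappa_v\}$, and the derivatives $d'\nabla g(v,\kappa_v)$ with $d\in\Gamma_v$, $|d|\le1$ and $Q_vd\perp E_v$.

Put $\Lambda(g)=\sup_{D\in\mathcal D}D(g)^+$.

**Proposition 6.** *Under Assumptions 4 and 5, $\sqrt T(U_{F_T}-U_F)$ converges weakly, for the norm $\|\cdot\|$, to a centered Gaussian process $\mathcal G$ with jointly continuous gradient. Moreover, $\Phi_T\rightsquigarrow\Lambda(\mathcal G)$.*

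The law of $\Phi_T$ depends on $\sqrt T\,U_F$, which we observe with an error of order one. Subsampling produces approximate replicas of this error. We subtract several replicas in turn, and one of them nearly cancels it. We then keep the least favourable of the resulting critical values.

**Algorithm 7.** Choose integers $b$ and $m\ge3$ with $mb\le T$, and a constant $\eta>0$.

1. Compute $X_T=\sqrt T\,U_{F_T}$ and $\Phi_T=\Phi(X_T)$.
2. For $t=1,\dots,T-b+1$, let $F_{b,t}$ be the empirical law of $Y_t,\dots,Y_{t+b-1}$, and put $Z_t=\sqrt b\,(U_{F_{b,t}}-U_{F_T})$.
3. For each $s\in\mathcal I=\{1,b+1,\dots,(m-1)b+1\}$, let $q_{T,s}$ be the empirical $1-\alpha$ quantile, over $t$, of
$$\Phi(X_T-Z_s+Z_t)-\Phi(X_T-Z_s).$$
4. Put $q_T=\max_{s\in\mathcal I}q_{T,s}^+ +\eta/\log\log m$.
5. Reject $\mathbf H_0$ if $\Phi_T>q_T$.

**Assumption 8.** The sequences $b=b_T$ and $m=m_T$ are nonrandom, $m\to\infty$, $mb\le T$, and $\log m=o(\log b)$.

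Every sequence with $b\to\infty$ and $b/T\to0$ admits such an $m$.

**Theorem 9.** *Suppose that Assumptions 4 and 8 hold. Let $\Phi\in\{\rho,\sigma,\tau\}$ and $0<\alpha<1/2$. Algorithm 7 has the following properties.*

1. *(Uniform validity.)*
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P}P\big(\Phi_T-\sqrt T\,\Phi(U_F)>q_T\big)\le\alpha.$$
*In particular, the asymptotic size over all null laws in $\mathcal P$ is at most $\alpha$.*
2. *(Exactness.) Suppose that $P$ satisfies Assumption 5 and that $D(\mathcal G)$ has positive variance for some $D\in\mathcal D$. Then $q_T$ converges in probability to the $1-\alpha$ quantile of $\Lambda(\mathcal G)$, and $P(\Phi_T>q_T)\to\alpha$.*
3. *(Uniform consistency.) For every $M_T\to\infty$, we have $P(\Phi_T>q_T)\to1$ uniformly over the laws in $\mathcal P$ with $\Phi(U_F)\ge M_T/\sqrt T$.*

Point 1 also makes $(\Phi_T-q_T)/\sqrt T$ a uniform lower confidence bound for $\Phi(U_F)$. With $\Phi=\sigma$ and $V$ containing the ramps, point 3 covers every failure of spanning. This test is also exact at every member of the family constructed for Proposition 3.1. With $\Phi=\tau$, point 3 and Lemma 2.3 cover utility losses $\Delta_T$ with $T\Delta_T\to\infty$, for fixed $c$.

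Uniformity has no first-order cost at the laws in point 2. For $\Phi=\rho$, Proposition 6 implies that the AST critical value converges there to the same quantile as $q_T$. The two tests therefore agree with probability tending to one, under $P$ and under contiguous alternatives.

For the slope statistic, the variance condition asks for little more than a binding utility.

**Proposition 10.** *Let $\Phi=\tau$, let the observations be independent, and suppose that Assumptions 4 and 5 hold. If some binding, non-flat $v$ has $P(\dot v(\kappa_v'Y_0)>0)>0$, then the variance condition of Theorem 9.2 holds.*

In particular, no contact with a portfolio outside $\mathbb K$ is needed. For an example, let $V$ be the ramps, $n=2$, $\mathbb L=\mathbb S$ and $\mathbb K=\{e_1\}$. Let the returns be $R$ and $R+\xi-(R-5/2)^+$. Here $R$ and $\xi$ are independent, $\mathbb E\xi=0$, and their densities are continuous and positive exactly on $(2,3)$ and $(-1,1)$.

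For $z\le2$, all maximizers have the same constant utility. For $z>2$, Jensen's inequality and the negative drift make $e_1$ the only maximizer. Hence $\rho_T\to0$ in probability, by Proposition 6. However, $\theta_2=0$ for $2<z\le5/2$, so these ramps are binding and the slope test is asymptotically exact.

## 3 Numerical Implementation

Algorithm 7 needs no estimate of a contact set or a Hessian. Each step evaluates $\Phi$ on a reweighted sample. If $I_t$ is the block starting at $t$, the function $X_T-Z_s+Z_t$ gives observation $l$ the weight

$$T^{-1/2}+b^{-1/2}\big(1\{l\in I_t\}-1\{l\in I_s\}\big).$$

The procedure takes about $m$ times as many evaluations as ordinary subsampling. The optimizations are generally nonconvex, and we do not claim a reduction to linear programming.

The proof of Theorem 9 is unaffected by numerical errors that are uniformly $o(1/\log\log m)$. It also permits a data-driven choice among finitely many sequences that satisfy Assumption 8, because it compares $q_T$ with nonrandom thresholds.

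## 4 Conclusions

Prospect spanning can be tested with uniform size control and uniform root-$T$ consistency under moment and mixing conditions alone. The same critical value is asymptotically exact at regular boundary points. With the slope statistic, these include points where the utility loss statistic degenerates. At null laws outside Theorem 9.2, such as those with ties between benchmarks, the tests remain valid but may be conservative. Our results are asymptotic, and we have not studied the choice of $b$, $m$ and $\eta$ in finite samples.

## APPENDIX A: Auxiliary Lemmata

Unless stated otherwise, constants $c,C>0$ depend only on $(n,r,a,C_0)$ and may change between occurrences. Put $\mathbb G_k=\sqrt k(F_k-F)$ and $\mathbb G_{b,t}=\sqrt b(F_{b,t}-F)$. Let $\mathcal H$ consist of the open half-spaces, $\emptyset$ and $\mathbb R^n$. Define

$$\|\mu\|_{\mathcal H}=\max_i\sup_{H\in\mathcal H}|\mu(y_i1_H)|,\qquad\omega(\mu,\epsilon)=\max_i\sup_{F(H\triangle\tilde H)\le\epsilon}|\mu(y_i1_H-y_i1_{\tilde H})|.$$

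For empirical processes these suprema are universally measurable. Since $\dot v_z(\lambda'y)$ is a difference of two indicators from $\mathcal H$, identity (1) gives

$$\|U_\mu\|\le2\sqrt n\,\|\mu\|_{\mathcal H}.\tag{2}$$

We use two standard covariance inequalities for variables separated by $k$ periods (see Rio (2017), Chapter 1). They bound $|\mathrm{Cov}(\xi,\zeta)|$ by $4a_k\|\xi\|_\infty\|\zeta\|_\infty$ and by $Ca_k^{1-2/p}\|\xi\|_p\|\zeta\|_p$. Fix $p\in(2,r)$ with $a(1-2/p)>1$. Then, for every finite index set $I$,

$$\mathrm{Var}\sum_{t\in I}f(Y_t)\le C|I|\,\|f\|_p^2.\tag{3}$$

The bracketing theorem of Andrews and Pollard (1994) would require a mixing rate that grows with $n$. The next two lemmata let us work under Assumption 4. The first combines the stopping argument of the Hoffmann-Jørgensen inequality with the random ordering device of Broder (1997).

**Lemma 11.** *Let $X_{tj}=f_j(Y_t)$, $j\le M$, be centered and bounded by $B$, with $\mathrm{Var}\sum_{t\in I}X_{tj}\le s^2|I|$ for all intervals $I$. There is an absolute constant $C$ such that, for integers $k,q,K\ge1$ and $u\ge1$,*

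$$P\Big(\max_j\Big|\sum_{t=1}^kX_{tj}\Big|>3^KC(s\sqrt{ku}+qBu)\Big)\le CKM^{1/K}(1+\log M)\big(e^{-u}+\lceil k/q\rceil a_q\big).$$

*Proof.* Let $R_j(I)$ be the largest absolute sum of the $X_{tj}$ over a subinterval of $I\cap[1,k]$. It is subadditive over adjacent intervals. Write $R_j=R_j([1,k])$.

*One coordinate.* Fix $j$. Let $W_i$ be the sums over consecutive blocks of length $q$, and let $\mathcal F_i$ be generated by $(Y_t)_{t\le iq}$. The first covariance inequality gives

$$\mathbb E|\mathbb E(W_i\mid\mathcal F_{i-2})|\le4qBa_q,\qquad\mathbb E|\mathbb E(W_i^2\mid\mathcal F_{i-2})-\mathbb EW_i^2|\le4q^2B^2a_q.$$

Outside an event of probability $8\lceil k/q\rceil a_q$, the sums over $i$ of these absolute values are at most $qB$ and $q^2B^2$.

Along odd $i$, and along even $i$, the variables $W_i-\mathbb E(W_i\mid\mathcal F_{i-2})$ are martingale differences bounded by $2qB$. By Freedman (1975), such a martingale reaches absolute value $y$ with total conditional variance at most $w$ with probability at most $2\exp(-y^2/(2w+4qBy))$. Take $w=ks^2+q^2B^2$. For $x=C(s\sqrt{ku}+qBu)\ge2qB$, we obtain

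$$P(R_j>x)\le\pi:=4e^{-u}+8\lceil k/q\rceil a_q.$$

*All coordinates.* For $y\ge x$, let $N(y)=\#\{j:R_j>y\}$, and put

$$A_i=\{j:R_j([1,iq])>y\},\qquad B_i=\{j:R_j(((i+1)q,k])>y\}.$$

If $R_j>3y$ and $j\in A_i\setminus A_{i-1}$, subadditivity gives $j\in B_i$. Also $|A_i\cup B_i|\le N(y)$. With $0/0=0$, it follows that

$$\frac{N(3y)}{N(y)}\le\sum_{i\le\lceil k/q\rceil}\frac{|(A_i\setminus A_{i-1})\cap B_i|}{|A_i\cup B_i|}.\tag{4}$$

Independently of the data, order the coordinates uniformly at random and attach independent symmetric signs $\varepsilon_j$. Let $h(A)$ be the first element of $A$. The $i$th term of (4) is the average, over orderings and signs, of

$$\varepsilon_{h(A_i)}1\{h(A_i)\notin A_{i-1}\}\cdot\varepsilon_{h(B_i)},$$

where a factor is zero if its set is empty. The two factors are bounded by one and separated by at least $q$ periods. Replacing $B_i$ by an independent copy therefore changes the expectation by at most $4a_q$.

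After this replacement, the expectation of the term is at most $\pi\,\mathbb E[|A_i\setminus A_{i-1}|/|A_i|]$. The sets $A_i$ increase, so these ratios sum to at most $1+\log M$. Hence

$$\mathbb E[N(3y)/N(y)]\le\pi(1+\log M)+4\lceil k/q\rceil a_q.$$

If $N(3^Kx)\ge1$, one of the ratios $N(3^{l+1}x)/N(3^lx)$, $0\le l<K$, is at least $M^{-1/K}$. Markov's inequality completes the proof. ∎

**Lemma 12.** *For $P\in\mathcal P$, $k\ge2$ and $0<\epsilon\le1$,*

$$P\big(\omega(\mathbb G_k,\epsilon)>C(\epsilon^c+k^{-c})\big)\le C(\epsilon+k^{-c}).\tag{5}$$

*If $|f(y)|\le L|y|$ and $s_f^2$ is the long-run variance of $f(Y_t)$, then*

$$\big|\mathbb Ee^{\mathrm i\mathbb G_kf}-e^{-s_f^2/2}\big|\le C(1+L)^3k^{-c}.\tag{6}$$

*Finally, $\|\mathbb G_k\|_{\mathcal H}=O_p(1)$ as $k\to\infty$, uniformly over $\mathcal P$.*

*Proof. Brackets.* There are at most $C\epsilon^{-C}$ pairs $H^-\subseteq H^+$ with $F(H^+\setminus H^-)\le\epsilon$ such that each $H\in\mathcal H$ lies between the members of some pair. This is known (Braverman et al. (2021), Dutta, Ghosh and Moran (2022)), and we recall the argument.

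Write $H=\{y:\vartheta'\tilde y>0\}$, with $\tilde y=(y',1)'$ and $\vartheta\ne0$. The wedges $\{\vartheta_1'\tilde y>0>\vartheta_2'\tilde y\}$ form a VC class. Some set of $O(\epsilon^{-2})$ points therefore meets every wedge of probability above $\epsilon/(n+1)^2$. The hyperplanes $\tilde y^\perp$ of these points, together with the coordinate hyperplanes, cut $\mathbb R^{n+1}$ into pointed cones with $O(\epsilon^{-2n})$ extreme rays in total.

Each $\vartheta$ is a positive combination of at most $n+1$ extreme rays $\vartheta_i$ of one cone. Take $H^+=\{\max_i\vartheta_i'\tilde y>0\}$ and $H^-=H^+\cap\{\min_i\vartheta_i'\tilde y\ge0\}$. Their difference is a union of at most $(n+1)^2$ wedges that miss the point set.

*Truncation.* Since $a>r/(r-2)$, we can choose $\gamma_1>1/(a+1)$ and $\gamma_2>1/(2r-2)$ with $\gamma_1+\gamma_2<1/2$. For $q=\lceil k^{\gamma_1}\rceil$, $B=k^{\gamma_2}$ and some $\gamma>0$,

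$$\lceil k/q\rceil a_q+qB/\sqrt k+\sqrt k\,B^{1-r}\le Ck^{-\gamma}.\tag{7}$$

Replacing $y_i$ by $y_i1\{|y|\le B\}$ changes $\omega$ by a variable of mean at most $Ck^{-\gamma}$. Splitting into positive and negative parts, it suffices to prove (5) with $y_i$ replaced by a function $0\le\psi\le\min(|y|,B)$.

*Chaining.* Use brackets $(H_j^-,H_j^+)$ of size $2^{-j}$. Put $J=\lceil\log_2k\rceil$ and $j_0=\min(J,\lfloor\log_2(1/\epsilon)\rfloor)$. By positivity and Hölder's inequality,

$$|\mathbb G_k(\psi1_{H\setminus H_J^-})|\le|\mathbb G_k(\psi1_{H_J^+\setminus H_J^-})|+Ck^{1/r-1/2}.$$

Let $\mathcal E_j$ consist of the functions $\psi(1_A-1_{\tilde A})$, where $A,\tilde A$ are bracket ends of level $j$ or $j+1$ and $F(A\triangle\tilde A)\le3\cdot2^{-j}$. Telescope the lower brackets of $H$ and $\tilde H$ from level $J$ to level $j_0$. This bounds the modulus by

$$C\sum_{j=j_0}^J\max_{f\in\mathcal E_j}|\mathbb G_kf|+Ck^{1/r-1/2}.$$

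The class $\mathcal E_j$ has $M_j\le C2^{Cj}$ elements, each with $\|f\|_p\le C2^{-j(1/p-1/r)}$. Fix $K$ so large that $M_j^{1/K}\le Ck^{\gamma/2}$ for all $j\le J$. Apply Lemma 11 with $u$ a large multiple of $j+1$, using (3) and (7). It gives

$$\max_{f\in\mathcal E_j}|\mathbb G_kf|\le C(j+1)\big(2^{-j(1/p-1/r)}+k^{-\gamma}\big)$$

outside an event of probability $C(2^{-j}+k^{-\gamma/2}\log k)$. Summing over $j$ proves (5). For fixed $\epsilon$, (5) and Chebyshev's inequality on one half-space per bracket give the last assertion.

*Characteristic functions.* Truncate $f$ to $\{|y|\le B\}$, at a cost of $CLk^{-\gamma}$. Form blocks of length $l=\lceil qk^{\gamma/2}\rceil$ separated by gaps of length $q$. By (3), dropping the gaps and the remainder costs $CL(q/l+l/k)^{1/2}$. By the first covariance inequality, factorizing the characteristic function over the blocks costs $C(k/l)a_q$.

The centered block sums, divided by $\sqrt k$, are bounded by $CLk^{-\gamma/2}$ and have total variance at most $CL^2$. Replacing them by Gaussian variables costs at most a constant times the sum of their third absolute moments, hence at most $CL^3k^{-\gamma/2}$. Their total variance differs from $s_f^2$ by at most $CL^2k^{-c}$. Indeed, the covariances decay at the summable rate $t^{-a(1-2/p)}$, and truncation changes $f$ by at most $CLB^{1-r/p}$ in $L^p$. This proves (6). ∎

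**Lemma 13.** *Let Assumption 8 hold, put $\ell=\log\log m$, and take any sequence of laws in $\mathcal P$. On an extended probability space there is a copy $\mathbb G_b^*$ of $\mathbb G_b$ such that*

$$\|\mathbb G_T-\mathbb G_b^*\|_{\mathcal H}=O_p(\ell^{-2}).$$

*Moreover,*

$$\min_{s\in\mathcal I}\|\mathbb G_T-\mathbb G_{b,s}\|_{\mathcal H}=O_p(\ell^{-2}).$$

*Proof.* Take $\epsilon=\ell^{-2/c}$, with $c$ from (5). Call $\mu$ *good* if $\omega(\mu,\epsilon)\le C\ell^{-2}$. For suitable $C$, both $\mathbb G_T$ and $\mathbb G_b$ are good with probability tending to one.

Choose one half-space $H$ in each $\epsilon$-bracket, and collect the values $\mu(y_i1_H)$ in a vector $\Pi\mu\in\mathbb R^N$. Repeating entries if needed, we have $\ell\le N\le\ell^C$. Good measures satisfy

$$\|\mu-\tilde\mu\|_{\mathcal H}\le|\Pi\mu-\Pi\tilde\mu|_\infty+C\ell^{-2}.\tag{8}$$

By (3), $P(|\Pi\mathbb G_k|>N)\le C/N$ for every $k$.

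Add independent Gaussian noise with covariance $\ell^{-4}N^{-1}I_N$ to $\Pi\mathbb G_T$ and to $\Pi\mathbb G_b$. By (6) and Fourier inversion, the resulting densities differ everywhere by at most $b^{-c}\exp(\ell^C)$. Both laws give mass tending to one to $[-2N,2N]^N$, whose volume is at most $\exp(\ell^C)$. Since $\exp(\ell^C)=m^{o(1)}$ and eventually $b\ge m$, their total variation distance tends to zero. Couple them maximally, and extend the coupling to the underlying samples. The noise has norm $O_p(\ell^{-2})$, so (8) proves the first claim.

Next, partition $[-N,N]^N$ into $m^{o(1)}$ cubes of side at most $\ell^{-2}$. For a cube $A$, let $p_A$ be the probability that $\mathbb G_b$ is good and $\Pi\mathbb G_b\in A$. The cubes with $p_A<m^{-1/4}$ have total probability tending to zero.

For any other cube, consider the fraction of $s\in\mathcal I$ for which $\mathbb G_{b,s}$ is good and $\Pi\mathbb G_{b,s}\in A$. The blocks are disjoint and $\sum_ka_k\le C$, so this fraction has mean $p_A$ and variance at most $C/m$. It vanishes with probability at most $Cm^{-1/2}$. Thus, with probability tending to one, every such cube is visited by a good $\mathbb G_{b,s}$, including the cube of $\Pi\mathbb G_b^*$. The second claim follows from (8) and the first. ∎

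## APPENDIX B: Proofs of the Main Results

**Proof of Lemma 2.** Replacing $x$ by $\tilde x$ changes $x(v,\lambda)-x(v,\kappa)$ by at most $|\lambda-\kappa|\,\|x-\tilde x\|$, and $\mathbb S$ has diameter at most $\sqrt2$. This gives the Lipschitz bounds. Homogeneity is immediate, and $0\le\rho\le\sigma$ follows from $\mathbb K\subseteq\mathbb L$ and the max-min inequality.

The inner supremum in $\tau$ is lower semicontinuous in $\kappa$, so its minimum is attained. That minimum is zero exactly when a point of $\mathbb K$ maximizes $x(v,\cdot)$ over $\mathbb L$. This proves point 1. Point 2 follows from attainment of the minimum in $\sigma$. For point 3, take the geometric mean of the two lower bounds. ∎

**Proof of Proposition 3.** *Point 1.* Let $\mathbb L=\{e_1,\dots,e_5\}$ and $\mathbb K=\{e_1,e_2,e_3\}$. Let $\xi_0,\dots,\xi_5$ be independent and uniform on $[-1,1]$. For small $\epsilon>0$, use an independent coin to define

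$$W=\begin{cases}\xi_0(0,1,-1,\tfrac12,-\tfrac12)'+\epsilon(\xi_1,\dots,\xi_5)'&\text{with probability }1-\epsilon,\\(\epsilon\xi_1,2\xi_2,2\xi_3,3\xi_4,3\xi_5)'&\text{with probability }\epsilon.\end{cases}$$

The returns are $3\cdot\mathbf 1+W-s(e_2+e_3)$, with $s\in[0,1]$. Their law is absolutely continuous, and its support is a box in $[0,6]^5$.

Loss ramps vanish on the support, and gain ramps are concave there. On each branch, assets 4 and 5 are in distribution mean-preserving spreads of asset 1. Hence $e_1$ dominates $e_4$ and $e_5$, strictly for $0<z<6$ and with equality for $z\ge6$.

Assets 2 and 3 dominate neither $e_4$ nor $e_5$. They have a lower mean if $s>0$. If $s=0$ and $\epsilon$ is small, they have the same mean and a larger variance. The lowest return of assets 4 and 5 is zero. Thus spanning and the contact condition of AST both hold.

Consider a sample of size $k\to\infty$, with asset means $\bar Y_j$. For $z\le2$, asset 1 has the highest possible utility. By the uniform law of large numbers, it beats assets 4 and 5 for all $z\in[2,5]$ with probability tending to one, uniformly in $s$. For $z\ge5$, the sample utilities of the benchmarks equal their means, while those of assets 4 and 5 increase to their means. So, with probability tending to one,

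$$\rho(U_{F_k})=\big[\max(\bar Y_4,\bar Y_5)-\max(\bar Y_1,\bar Y_2,\bar Y_3)\big]^+.$$

Let $N$ be centered Gaussian with the covariance of $W$, and put

$$p(\epsilon,h)=P\big(\max(N_4,N_5)>\max(N_1,N_2-h,N_3-h)\big).$$

As $\epsilon\to0$, $N$ converges in law to $N_0(0,1,-1,\tfrac12,-\tfrac12)'$, where $N_0$ is centered Gaussian with variance $1/3$. Therefore $p(\epsilon,h)\to P(|N_0|<2h)$ for each $h\ge0$.

Take $\epsilon$ so small that $p(\epsilon,0)<\alpha$, and let $s=h/\sqrt T$. Since $\sqrt b\,s\to0$, the fraction of positive subsample statistics has mean tending to $p(\epsilon,0)$. Its variance is $O(b/T)$. The critical value is therefore zero with probability tending to one, and the rejection probability tends to $p(\epsilon,h)$. Taking $h=0$ gives the claim about a fixed law. Taking $h$ large and then $\epsilon$ small gives the claim about the supremum.

*Point 2.* Let $\mathbb L=\{e_1,e_2,e_3\}$ and $\mathbb K=\{e_1,e_2\}$. Let $R_1,\xi$ be uniform on $[0,1]$ and $R_2$ uniform on $[-16,16]$, all independent. The returns are $R_1$, $R_2$ and $R_3=R_2/2-\xi$, so their law is uniform on a parallelepiped.

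We have $v_z(R_3)\le v_z(R_2)$ for $z\ge0$, and $v_z(R_3)\le v_z(R_1)$ for $z\le0$. Hence $\rho_T=0$ a.s. On the other hand, $\mathbb ER_3^+\ge1>\mathbb ER_1^+$ and $\mathbb ER_3^-\le5/2<\mathbb ER_2^-$. So neither benchmark dominates $e_3$. ∎

**Preliminaries for exactness.** Fix a law that satisfies Assumptions 4 and 5, and write $U=U_F$. Let $\mathcal C$ be the separable Banach space, with norm $\|\cdot\|$, of functions whose gradient along $\mathbb S$ is continuous on $V\times\mathbb S$.

By Lemma 12, the process $\mathbb G_k(y_i1_H)$ converges weakly, in supremum norm, to a tight Gaussian process that is continuous for $F(H\triangle\tilde H)$. By absolute continuity, the sets $\{\lambda'y>z\}$ and $\{\lambda'y<z\}$ are continuous in $(z,\lambda)$ for this semimetric. Thus $U\in\mathcal C$, and $\nabla U_{\mathbb G_k}$ has a continuous Gaussian limit. Identity (1) is preserved under uniform limits of gradients. Consequently,

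$$U_{\mathbb G_k}\rightsquigarrow\mathcal G\in\mathcal C.\tag{9}$$

Let $\mathcal C_0$ be the support of $\mathcal G$. If $v(\lambda'Y_0)=v(\kappa'Y_0)$ a.s., then $g(v,\lambda)=g(v,\kappa)$ for every $g\in\mathcal C_0$.

In case ($\tau$), let $f$ be the density. Solve $\lambda'y=z$ for a coordinate with $\lambda_i>1/(2n)$ and differentiate under the integral. The densities of the $\lambda'Y_0$ are then seen to be uniformly bounded, and

$$\partial_\lambda\,\mathbb E[Y_01\{\lambda'Y_0>z\}]=|\lambda|^{-1}\int_{\lambda'y=z}yy'f(y)\,dS(y),$$

where $dS$ is surface measure. By dominated convergence, this expression is continuous in $(z,\lambda)$ and vanishes as $|z|\to\infty$. The Hessian of $U$ is therefore continuous on $V\times\mathbb S$.

Given $\delta_T\to0$, let $\mathcal A_T$ be the set of functions $h=U_\mu$ with $\|h\|\le\delta_T\sqrt T$. In case ($\tau$), we also require

$$|\nabla h(v,\lambda)-\nabla h(v,\tilde\lambda)|\le\delta_T\quad\text{for all }v\text{ and }|\lambda-\tilde\lambda|\le T^{-1/4}.\tag{10}$$

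**Lemma 14.** *Let $g\in\mathcal C_0$, $h_T\in\mathcal A_T$ and $x_T=\sqrt T\,U+h_T$. Then*

$$\limsup_T\,[\Phi(x_T+g)-\Phi(x_T)]\le\Lambda(g)\le\liminf_T\Phi(\sqrt T\,U+g).$$

*Proof.* We pass to subsequences without relabelling. Both $x_T/\sqrt T$ and $(x_T+g)/\sqrt T$ converge to $U$. Since $\Phi\ge0$, the second inequality need only be checked with each $D(g)$, $D\in\mathcal D$, in place of $\Lambda(g)$.

*Case ($\sigma$).* We may assume $\sigma(x_T+g)>0$. Its outer maximizer $\lambda_T$ then lies outside $\mathbb K$. Let $\lambda_T\to\lambda$. For $\kappa\ne\kappa_\lambda$, the inner maximum at $\lambda_T$ exceeds a positive multiple of $\sqrt T$. For $\kappa_\lambda$, it is at most $o(\sqrt T)$. So $\kappa_\lambda$ is eventually the minimizer for both $x_T$ and $x_T+g$.

Let $v_T\to v$ attain the inner maximum for $x_T+g$. Its positivity forces $U(v,\lambda)=U(v,\kappa_\lambda)$. The first inequality now follows from

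$$\sigma(x_T+g)-\sigma(x_T)\le g(v_T,\lambda_T)-g(v_T,\kappa_\lambda).$$

For the second, fix a pair $(v,\lambda)$ that defines an element of $\mathcal D$. The minimizer at $\lambda$ is again eventually $\kappa_\lambda$, so $\sigma(\sqrt T\,U+g)\ge g(v,\lambda)-g(v,\kappa_\lambda)$.

*Reduction for ($\rho$) and ($\tau$).* Write $\Phi(x)=\sup_v\phi(x(v,\cdot))$. For the first inequality, take $v_T\to v$ attaining $\Phi(x_T+g)$ up to $1/T$. Abbreviate $x_T(v_T,\cdot)$, $g(v,\cdot)$ and $U(v,\cdot)$ to $x_T$, $g$ and $U$. By continuity of the gradients, $x_T/\sqrt T\to U$ in Lipschitz seminorm, and it suffices to bound $\phi(x_T+g)-\phi(x_T)$.

If $v$ is slack, the first term is eventually zero. If $v$ is flat, $g$ is constant. We may therefore take $v$ binding and non-flat. For the second inequality, we fix the utility $v$ that defines $D$ and use the same abbreviations.

*Case ($\rho$).* Let $\lambda_T$ maximize $x_T+g$ over $\mathbb L$, and let $\kappa_T$ maximize $x_T$ over $\mathbb K$. Then

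$$\phi(x_T+g)-\phi(x_T)\le g(\lambda_T)-g(\kappa_T).$$

Limit points of $\lambda_T$ lie in $\mathbb L_v$. Those of $\kappa_T$ maximize $U$ over $\mathbb K$, so $g(\kappa_T)\to g(\kappa_v)$. This gives the first inequality.

For the second, let $\kappa_T$ maximize $\sqrt T\,U+g$ over $\mathbb K$. For $\lambda\in\mathbb L_v$, we have $\phi(\sqrt T\,U+g)\ge g(\lambda)-g(\kappa_T)$, and again $g(\kappa_T)\to g(\kappa_v)$.

*Case ($\tau$).* Drop the subscript $v$ from $\kappa_v,S_v,E_v,Q_v,\Gamma_v$. Write

$$\mathrm{sl}(x,\beta)=\sup_{\lambda\ne\beta}\frac{[x(\lambda)-x(\beta)]^+}{|\lambda-\beta|},$$

so that $\phi(x)=\min_{\beta\in\mathbb K}\mathrm{sl}(x,\beta)$. Under $\mathbf H_0$, $\kappa$ maximizes $U$ on $\mathbb S$. Hence $\theta_j\le0$ for all $j$, with equality on $S$. We claim that

$$\kappa_T\in\mathbb K,\ \ \mathrm{sl}(U,\kappa_T)\to0\quad\Longrightarrow\quad\kappa_T\to\kappa,\ \text{ and eventually }\kappa_T-\kappa\in E.\tag{11}$$

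Indeed, $\kappa_T$ is a maximizing sequence, so it converges to $\kappa$. Suppose that it held a benchmark asset $j\notin S$ infinitely often. For $i\in S$, the feasible direction $e_i-e_j$ would have derivative tending to $-\theta_j>0$, a contradiction.

*First inequality.* Let $\kappa_T$ attain $c_T=\phi(x_T)$. Since $c_T=o(\sqrt T)$, (11) applies. Fix $\nu\in E$ and put $\beta_T=\kappa_T+\nu/\sqrt T$, which eventually lies in $\mathbb K$. Then $\phi(x_T+g)\le\mathrm{sl}(x_T+g,\beta_T)$, and we may assume that this slope is positive.

Choose $\lambda_T$ whose difference quotient $\Delta_T>0$ is within $1/T$ of the slope. Let $\lambda_T\to\lambda$ and $(\lambda_T-\beta_T)/|\lambda_T-\beta_T|\to d$. Dividing $\Delta_T$ by $\sqrt T$ gives

$$\liminf_T\frac{U(\lambda_T)-U(\beta_T)}{|\lambda_T-\beta_T|}\ge0.\tag{12}$$

Suppose first that $\lambda\ne\kappa$. Then $\lambda\in\mathbb L_v$ by (12). We have $x_T(\beta_T)-x_T(\kappa_T)\to\nu'\nabla U(\kappa)=0$, and

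$$x_T(\lambda_T)-x_T(\kappa_T)\le c_T|\lambda_T-\kappa_T|\le c_T|\lambda_T-\beta_T|+o(1).$$

Therefore

$$\Delta_T\le c_T+\frac{g(\lambda)-g(\kappa)}{|\lambda-\kappa|}+o(1).\tag{13}$$

Suppose next that $\lambda=\kappa$. Then $d_j\ge0$ for $j\notin S$, and (12) gives $\sum_jd_j\theta_j\ge0$. Hence $d\in\Gamma$. The point $\lambda_T-\nu/\sqrt T$ eventually lies in $\mathbb S$. By (10) and continuity of the Hessian,

$$\nabla x_T(\beta+\nu/\sqrt T)-\nabla x_T(\beta)\to Q\nu$$

uniformly over $\beta$ in the segment from $\kappa_T$ to $\lambda_T-\nu/\sqrt T$. Apply (1) to this segment and to its translate from $\beta_T$ to $\lambda_T$. The difference quotient of $x_T$ on the former is at most $c_T$, so

$$\Delta_T\le c_T+d'(\nabla g(\kappa)+Q\nu)+o(1).\tag{14}$$

The quotient in (13) is the value of an element of $\mathcal D$. The vector $\nu$ in (14) is arbitrary, and the minimax theorem gives

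$$\inf_{\nu\in E}\ \max_{d\in\Gamma,\,|d|\le1}d'(\nabla g(\kappa)+Q\nu)=\max_{d\in\Gamma,\,|d|\le1,\,Qd\perp E}d'\nabla g(\kappa).$$

This proves the first inequality.

*Second inequality.* Let $\kappa_T$ attain $\phi(\sqrt T\,U+g)$. This value is at most the Lipschitz constant of $g$, so (11) applies. All directions in $E$ are eventually feasible at $\kappa_T$. Hence the projection of $\sqrt T\,\nabla U(\kappa_T)$ on $E$ is bounded. As $Q$ is definite on $E$, the sequence $\nu_T=\sqrt T(\kappa_T-\kappa)\in E$ is bounded.

Every $d\in\Gamma$ is feasible at $\kappa_T$ and satisfies $d'\nabla U(\kappa)=0$. For $|d|\le1$ and $Qd\perp E$, we get

$$\phi(\sqrt T\,U+g)\ge d'Q\nu_T+d'\nabla g(\kappa)+o(1)=d'\nabla g(\kappa)+o(1).$$

For $\lambda\in\mathbb L_v\setminus\{\kappa\}$, the same value is at least $[g(\lambda)-g(\kappa_T)]/|\lambda-\kappa_T|$, which has the required limit. ∎

**Proof of Proposition 6.** The first assertion is (9). Define

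$$\Psi_T(x)=\Phi(\sqrt T\,U_F+x)-\Phi(\sqrt T\,U_F).$$

These maps are $\sqrt2$-Lipschitz. By Lemma 14 with $h_T=0$, they converge to $\Lambda$ on $\mathcal C_0$. Under $\mathbf H_0$ we have $\Phi_T=\Psi_T(U_{\mathbb G_T})$. The result follows from the extended continuous mapping theorem (van der Vaart and Wellner (1996), Theorem 1.11.1). ∎

**Proof of Theorem 9.** We use two facts throughout. First,

$$Z_t=U_{\mathbb G_{b,t}}-\sqrt{b/T}\,U_{\mathbb G_T},\tag{15}$$

and the last term has norm $O_p(m^{-1/2})$, by (2) and Lemma 12. Second, the fraction of the $T-b+1$ blocks that fall in a given nonrandom set has variance at most $Cb/T$, because $\sum_ka_k\le C$.

*Point 1.* Take any sequence of laws in $\mathcal P$, and define $\Psi_T$ as above. By homogeneity, $\Phi_T-\sqrt T\,\Phi(U_F)=\Psi_T(U_{\mathbb G_T})$. Fix $\alpha'\in(\alpha,1/2)$, and let $y_T$ be the $1-\alpha'$ quantile of $\Psi_T(U_{\mathbb G_b})$. Put $\eta_T=\eta/\ell$, and note that $\ell^{-2}=o(\eta_T)$. The coupling in Lemma 13 gives

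$$P\big(\Psi_T(U_{\mathbb G_T})>y_T+\eta_T/2\big)\le\alpha'+o(1).\tag{16}$$

The fraction of $t$ with $\Psi_T(U_{\mathbb G_{b,t}})<y_T$ has mean at most $1-\alpha'$ and vanishing variance. So the empirical $1-\alpha$ quantile of these variables is at least $y_T$ with probability tending to one.

By Lemma 13 and (15), some random $s\in\mathcal I$ satisfies $\|X_T-Z_s-\sqrt T\,U_F\|=O_p(\ell^{-2})$. For this $s$, the Lipschitz property gives

$$\max_t\big|\Phi(X_T-Z_s+Z_t)-\Phi(X_T-Z_s)-\Psi_T(U_{\mathbb G_{b,t}})\big|=O_p(\ell^{-2}).$$

It follows that

$$P(q_T\ge y_T+\eta_T/2)\to1.\tag{17}$$

Combine (16) with (17), and let $\alpha'\downarrow\alpha$.

*Point 2.* We begin with the limit law. The functional $\Lambda$ is convex and Lipschitz, with $\Lambda(0)=0$. Gaussian measures are log-concave (Borell (1974)), so $y\mapsto\log P(\Lambda(\mathcal G)\le y)$ is concave. It is finite for $y>0$, because balls around zero have positive probability. It is negative by the variance condition, and it tends to zero. It is therefore continuous and strictly increasing on $(0,\infty)$. The variance condition also gives $P(\Lambda(\mathcal G)=0)\le1/2$. Hence the $1-\alpha$ quantile $q_\infty$ is positive, and $P(\Lambda(\mathcal G)>q_\infty)=\alpha$.

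Write $X_T-Z_s=\sqrt T\,U_F+h_s$, with $h_s=U_{\mathbb G_T}-Z_s$. We show that, for some nonrandom $\delta_T\to0$, all the $h_s$ lie in $\mathcal A_T$ with probability tending to one.

The largest of the $m$ block averages of $|Y_t|$ is $O_p(m^{1/r})$. Hence

$$\max_{s\in\mathcal I}\|h_s\|=O_p(\sqrt b\,m^{1/r})=o_p(\sqrt T).$$

In case ($\tau$), let $|\lambda-\tilde\lambda|\le T^{-1/4}$. The corresponding half-spaces at threshold $z$ differ only on

$$\{|\lambda'y-z|\le T^{-1/8}\}\cup\{|y|>T^{1/8}\}.$$

This set has probability $O(T^{-1/8})$, uniformly in $z$ and $\lambda$. Apply (5) to $\mathbb G_T$ and to the $m$ processes $\mathbb G_{b,s}$. The total failure probability is $O(m(T^{-1/8}+b^{-c}))$, which tends to zero by Assumption 8. This yields (10).

Now define

$$\Lambda_T(x)=\sup_{h\in\mathcal A_T}\big[\Phi(\sqrt T\,U_F+h+x)-\Phi(\sqrt T\,U_F+h)\big].$$

These nonrandom maps are $\sqrt2$-Lipschitz. Since $0\in\mathcal A_T$, Lemma 14 shows that they converge to $\Lambda$ on $\mathcal C_0$. The variable $\Lambda_T(U_{\mathbb G_b})$ is lower semicontinuous in the data, hence measurable, and it converges in law to $\Lambda(\mathcal G)$.

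By the two opening facts, the empirical $1-\alpha$ quantile of the $\Lambda_T(Z_t)$ converges in probability to $q_\infty$. With probability tending to one, it bounds every $q_{T,s}$ from above. Thus $q_T\le q_\infty+o_p(1)$.

In the other direction, $\Psi_T(U_{\mathbb G_b})\rightsquigarrow\Lambda(\mathcal G)$. So $y_T$ in (17) tends to the $1-\alpha'$ quantile of $\Lambda(\mathcal G)$. Letting $\alpha'\downarrow\alpha$, we conclude that $q_T\to q_\infty$ in probability. Proposition 6 now gives $P(\Phi_T>q_T)\to\alpha$.

*Point 3.* Each $q_{T,s}$ is at most the empirical $1-\alpha$ quantile of the $\sqrt2\|Z_t\|$. The expected fraction of $t$ with $\|U_{\mathbb G_{b,t}}\|>M$ equals $P(\|U_{\mathbb G_b}\|>M)$. By Lemma 12, (15) and Markov's inequality, $q_T=O_p(1)$ uniformly over $\mathcal P$. Finally,

$$\Phi_T\ge\sqrt T\,\Phi(U_F)-\sqrt2\,\|U_{\mathbb G_T}\|\ge M_T-O_p(1),$$

uniformly over the stated alternatives. ∎

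**Proof of Proposition 10.** Either $\mathbb L_v$ contains some $\lambda\ne\kappa_v$, or $\theta_j=0$ for an asset $j$ outside the benchmark. If neither held, the argument for (11) would apply on all of $\mathbb S$. Maximizers of nearby functions would then have support $S_v$, and $v$ would be slack.

In the first case, let $\xi=v(\lambda'Y_0)-v(\kappa_v'Y_0)$. In the second, definiteness of $Q_v$ on $E_v$ gives $\nu\in E_v$ such that $d=e_j-\kappa_v+\nu$ satisfies $Q_vd\perp E_v$. This $d$ is a nonzero element of $\Gamma_v$, and we let $\xi=d'Y_0\,\dot v(\kappa_v'Y_0)$.

In both cases $\mathbb E\xi=0$. The set $\{\dot v>0\}$ is a union of at most two intervals, on which $v$ is strictly increasing. Since $v$ is nondecreasing and hyperplanes are $F$-null, $\xi\ne0$ a.s. on $\{\dot v(\kappa_v'Y_0)>0\}$. Thus $\xi$ has positive variance. By independence, the variance of the corresponding $D(\mathcal G)$ is a positive multiple of it. ∎
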